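# On the Complexity of Finding the Smallest Box Containing a Set of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to find the minimum volume of an arbitrarily oriented box containing $n$ given points of $\mathbb R^d$. General algebraic methods take time $n^{O(d^2)}$. We prove that, under the Exponential Time Hypothesis (ETH), worst-case time $n^{\Omega(d^2)}$ is necessary in every sufficiently large fixed dimension, even for approximation within a factor $1+1/n$. The same bound holds for enclosing cubes, parallelepipeds and simplices. The construction also shows that, under ETH and for large fixed $r$, deciding whether a $2r\times n$ matrix has nonnegative rank $r$ needs time $n^{\Omega(r^2)}$. All these exponents are optimal up to a constant factor.

**key words** minimum-volume bounding box, enclosing simplex, Exponential Time Hypothesis, nonnegative rank

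## 1 Introduction

Suppose that examples are drawn uniformly from an unknown box of arbitrary orientation. The maximum likelihood hypothesis is the box of least volume that contains them. Kawase [Kaw92] showed that this hypothesis is accurate in the plane. His $O(n^2)$ algorithm tries each edge of the convex hull as a side, which finds the optimum by [FS75]. We ask what the same computation costs in dimension $d$.

The smallest box can be found in time $O(n\log n)$ for $d=2$ [Tou83] and $O(n^3)$ for $d=3$ [ORo85]. For $d=3$, Barequet and Har-Peled [BH01] gave a $(1+\epsilon)$-approximation in time $O(n+\epsilon^{-4.5})$. In general a box has $\Theta(d^2)$ parameters, so real algebraic geometry gives time $n^{O(d^2)}$.

Counting parameters does not settle the matter. An ellipsoid has as many, yet the smallest enclosing ellipsoid is found in expected linear time in each fixed dimension [Wel91]. Moreover, the lower bounds we know for related problems, such as the width and the smallest enclosing cylinder, have exponents only linear in $d$ [KKW15, GKR09].

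We show that the quadratic exponent is necessary for boxes. More precisely, under ETH there is a constant $c>0$ such that, in each sufficiently large fixed dimension $d$, no algorithm approximates the minimum volume within a factor $1+\epsilon$ in time
$$O\big((n+1/\epsilon)^{cd^2}\big).$$
Thus exact computation takes time $n^{\Theta(d^2)}$, and the cost of accuracy is $(1/\epsilon)^{\Theta(d^2)}$. When $d$ grows and $n$ is polynomial in $d$, ETH implies that time $2^{\Omega(d^2\log d)}$ is needed.

These lower bounds also hold for cubes, parallelepipeds and simplices. The simplex problem was known to be NP-hard when $d$ is part of the input [Pac02].

The simplex construction has a further consequence. Arora, Ge, Kannan and Moitra [AGKM12] proved an $n^{\Omega(r)}$ lower bound, under ETH, for deciding whether a matrix with at most $n$ rows and columns has nonnegative rank at most $r$. Moitra [Moi16] gave an $n^{O(r^2)}$ algorithm for fixed $r$. We raise the lower bound to $n^{\Omega(r^2)}$.

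Our lower bounds concern arbitrary sets of examples. When the examples really are uniform in a parallelepiped or a simplex, the target can be learned in polynomial time by other methods [FJK96, AGR13].

Some ingredients are borrowed. Encoding a discrete choice by a convex polygon in a coordinate plane is the method of [GKR09, KKW15]. Our first step resembles Marx's embedding of sparse graphs into line graphs of cliques [Mar10]. The relation between nonnegative rank and nested simplices is from [Vav09].

The new point is that, to second order, the volume couples the tilt of facet $i$ toward facet $j$ with the tilt of facet $j$ toward facet $i$. We use this to store an integer in each of $\Theta(d^2)$ *pairs* of facets, and we let each facet check the integers in which it takes part.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$. The $i$-th row of a matrix $A$ is $a_i$, and its entries are $a_{ij}$ or $A[i,j]$.

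Consider an invertible affine map $x\mapsto Ux+b$ of $\mathbb R^d$.

- The preimage of $[0,1]^d$ is a *parallelepiped*, of volume $1/|\det U|$.
- It is a *box* if the rows of $U$ are orthogonal, and a *cube* if they also have equal lengths.
- The preimage of $\{y\ge0,\ \sum y_i\le1\}$ is a *simplex*, of volume $1/(d!\,|\det U|)$.

The symbol $X$ denotes a finite set of rational points that affinely spans $\mathbb R^d$. For any one of the four classes, $\mathrm{opt}(X)$ is the least volume of a member containing $X$. An *$\epsilon$-estimate* is a number between $\mathrm{opt}(X)$ and $(1+\epsilon)\mathrm{opt}(X)$. We call $X$ *$n$-bounded* if it has at most $n$ points and all numerators and denominators of its coordinates have absolute value at most $n$. Time is counted in bit operations.

ETH asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. Besides Hadamard's determinant inequality, we use three known facts.

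**Fact 2.1** ([IPZ01], with the linear-size reductions of [GJS76]). Under ETH there is $\delta>0$ such that 3-colorability of $N$-vertex graphs of maximum degree at most 4 cannot be decided in time $O(2^{\delta N})$.

**Fact 2.2** ([Ren92]). Consider $s$ polynomial equations and inequalities in $k$ real variables, with rational coefficients and degrees at most $D\ge2$. Their solvability can be decided in time $(sD)^{O(k)}$ times a polynomial in the bit length of the coefficients.

**Fact 2.3** ([ABI86]). In time polynomial in $d$ one can construct a multiset $Z\subset\{-1,1\}^d$ such that any four coordinates of a uniformly random $z\in Z$ are independent and uniform.

## 3 Box Fitting Algorithms

We first record the upper bounds that the lower bound will match. They use standard methods.

For a given $V$, the statement $\mathrm{opt}(X)\le V$ is expressed by $O(nd+d^2)$ polynomial conditions of degree at most $2d$ in the $d^2+d$ entries of $U$ and $b$. Fact 2.2 gives the following.

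**Lemma 3.1.** For each of the four classes and $n$ points, one can decide whether $\mathrm{opt}(X)\le V$ in time $(nd)^{O(d^2)}$ times a polynomial in the bit length of the input numbers.

For approximation, fix $d$ and search a grid, in the spirit of [BH01]. A body is described by its *defining functions*. These are the coordinates $\varphi_1,\dots,\varphi_d$ of $Ux+b$, together with $\varphi_0=1-\sum_{i\ge1}\varphi_i$ in the case of a simplex. The body contains $X$ exactly when every defining function maps $X$ into $[0,1]$.

Choose $x_0,\dots,x_d\in X$ so that each $x_j$, $j\ge1$, is farthest from the affine hull of its predecessors. The barycentric coordinates of any point of $X$ then satisfy $|\lambda_j|\le1+\sum_{k>j}|\lambda_k|$, and hence $\sum_j|\lambda_j|\le2^{d+1}$.

Identify an affine function with its values at $x_0,\dots,x_d$. Cut $[0,1]^{d+1}$ into closed cubical cells of side $\eta/2^{d+1}$, where $1/\eta$ is an integer. Call a cell *good* if all its functions map $X$ into $[-\eta,1+\eta]$. This can be tested at the vertices of the cell.

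```
algorithm FIT;
begin
  input X, η;
  list the good cells;
  for each assignment of good cells to the defining functions do
    maximize |det U| subject to the assignment and the equations of the class;
  H ← the body with the largest |det U| found;
  halt( (1+(d+1)η)^d · vol(H) )
end.
```

Every cell containing a function that maps $X$ into $[0,1]$ is good. Hence $\mathrm{vol}(H)\le\mathrm{opt}(X)$. Conversely, $H$ dilated about its centroid by the factor $1+(d+1)\eta$ contains $X$. Each maximization has a constant number of variables and conditions, so its value can be approximated by bisection with Fact 2.2. Taking $\eta$ to be a small multiple of $\epsilon/d^2$, we obtain the next lemma.

**Lemma 3.2.** For fixed $d$, $0<\epsilon<1$ and each of the four classes, an $\epsilon$-estimate is computable in time $O(n\epsilon^{-(d+1)}+\epsilon^{-(d+1)^2})$ times a polynomial in the bit length of the input numbers.

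## 4 Analysis of Lower Bound

Our goal is the following pair of theorems.

**Theorem 4.1.** Assume ETH. There are constants $c>0$, $d_0$ and $K$ for which the following statements hold for each of the four classes.

1. For every fixed $d\ge d_0$, no algorithm computes a $(1/n)$-estimate for all $n$-bounded $X\subset\mathbb R^d$ in time $O(n^{cd^2})$.
2. If $d$ is part of the input and $n\le d^K$, no algorithm computes such an estimate in time $O(d^{cd^2})$.

For cubes, boxes and parallelepipeds, both statements hold even for inputs with $X=-X$.

The *nonnegative rank* of a matrix is the least inner dimension of a factorization into two nonnegative real matrices.

**Theorem 4.2.** Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $r$, the following problem cannot be solved in time $O(n^{cr^2})$. The input is a nonnegative rational matrix of rank $r$, with $2r$ rows, at most $n$ columns, and numerators and denominators at most $n$. The question is whether its nonnegative rank is $r$.

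Fix a graph $G$ with $N$ vertices and maximum degree at most 4. The proof has four steps:

1. Turn the coloring of $G$ into the problem of filling an integer grid.
2. Turn that problem into a minimization over $r\times r$ matrices.
3. Realize the minimization by parallelepipeds, with $r=d$.
4. Realize it by simplices, with $r=d+1$.

Throughout, $r\ge28$ and $m=\lfloor(r-1)/3\rfloor\ge9$.

### 4.1 Analysis: step (1)

A *line* of an $m\times m$ grid is a row or a column. A *pair* consists of two distinct cells of a line and an integer for each of them. Some pairs will be declared *forbidden*. An integer filling of a line, or of the grid, is *legal* if it contains no forbidden pair.

**Lemma 4.3.** There are an integer $M=m^2\,2^{O(1+N/m^2)}$ and a set of forbidden pairs, recognizable in polynomial time, with the following properties.

1. If $G$ is 3-colorable, there is a legal filling $(\xi_{ij})$ with $|\xi_{ij}|\le M$ in which every line sums to zero.
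2. If there is any legal filling, then $G$ is 3-colorable.

**Proof.** Put $k=m-1$ and $b=\lfloor k/8\rfloor$. Split the vertices into $\lceil N/b\rceil$ bags of size at most $b$. A bag meets at most $4b\le k/2$ edges, so an edge shares a bag with at most $k-2$ other edges. We can therefore label the edges greedily by $[k]$ so that edges meeting a common bag have different labels.

Distribute the bags among $k$ groups, with at most $\ell=\lceil N/(bk)\rceil=O(1+N/m^2)$ bags in each. For $i,j\in[k]$, let $W_{ij}$ be the set of vertices of group $j$ that lie on an edge with label $i$. Each bag contributes at most two such vertices, so $|W_{ij}|\le2\ell$. Put $W_{ij}=\emptyset$ in the last row and the last column.

We read an integer in cell $(i,j)$ as a coloring of $W_{ij}$, using the ternary digits of its residue modulo $9^\ell$. Two kinds of pairs are forbidden:

- a pair in a column whose two colorings disagree on a vertex;
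- a pair in row $i$ whose two colorings together give the same color to both ends of an edge with label $i$.

Let $M=m^29^\ell$. A proper coloring of $G$ gives entries in $[0,9^\ell)$ for the cells in $[k]^2$. Fill the last column, and then the last row, so that all lines sum to zero. This proves (1).

Conversely, a vertex occurs in only one column, so a legal filling gives each non-isolated vertex a well-defined color. The ends of an edge with label $i$ occur in one or two cells of row $i$, so they get different colors. □

### 4.2 Analysis: step (2)

Put $R=64r^2M$. For a line $L$ and $x,y\in\mathbb R^m$, let $v_L(x,y)$ be the maximum of $0$ and the following affine functions:
$$(2\alpha+1)x_j-\alpha(\alpha+1)-y_j,\tag{1}$$
$$1-(y_j-2\alpha x_j+\alpha^2)-(y_{j'}-2\beta x_{j'}+\beta^2).\tag{2}$$
In (1), $j\in[m]$ and $\alpha$ is any integer in $[-R,R]$. In (2), we take all forbidden pairs of $L$ with integers $\alpha,\beta\in[-R,R]$ in positions $j,j'$. Define
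$$g_L(x,y)=\sum_j y_j+2m\,v_L(x,y).$$

**Lemma 4.4.** Let $x\in[-R,R]^m$ and $y\in\mathbb R^m$. Let $\bar x$ be a nearest integer vector to $x$, and put $\eta_L=g_L(x,y)-|x|^2$.

1. We have $\eta_L\ge0$, with equality if $x$ is a legal filling of $L$ and $y_j=x_j^2$ for all $j$.
2. If $\eta_L\le1/10$, then $\bar x$ is legal and $|x_j-\bar x_j|\le1/5$ for all $j$.

**Proof.** Write $v=v_L(x,y)$ and $\zeta_j=y_j-x_j^2$. The functions (1) and (2) equal, respectively,
$$(x_j-\alpha)(\alpha+1-x_j)-\zeta_j,\qquad 1-(x_j-\alpha)^2-(x_{j'}-\beta)^2-\zeta_j-\zeta_{j'}.$$
If $x$ is legal and $\zeta=0$, all of these are nonpositive. Then $v=0$ and $\eta_L=0$.

In general, the choice $\alpha=\lfloor x_j\rfloor$ gives $\zeta_j+v\ge|x_j-\bar x_j|/2$. Thus
$$\eta_L=\sum_j(\zeta_j+v)+mv$$
is a sum of nonnegative terms. It follows that $0\le v\le\eta_L$, $\zeta_j\le\eta_L$ and $|x_j-\bar x_j|\le2\eta_L$. If $\bar x$ contained a forbidden pair, (2) would give $\eta_L\ge v\ge1-2\eta_L-8\eta_L^2$. This is false for $\eta_L\le1/10$. □

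Next we assign each line of the grid to a row of an $r\times r$ matrix $A$ with zero diagonal. Choose distinct indices
$$p_1,\dots,p_m,\quad q_1,\dots,q_m,\quad o_0,o_1,\dots,o_m\ \in[r],$$
and put $\sigma=1/(10r)$ and $\kappa=\sigma/(2mM^2)$.

- Row $p_i$ of $A$ *represents* row $i$ of the grid, with $x_j=A[p_i,q_j]$ and $y_j=A[p_i,o_j]/\kappa$ for $j\in[m]$.
- Row $q_j$ of $A$ *represents* column $j$ of the grid, with $x_i=-A[q_j,p_i]$ and $y_i=A[q_j,o_i]/\kappa$ for $i\in[m]$.

All off-diagonal positions other than the $(p_i,q_j)$ and $(q_j,p_i)$ are called *minor*. For $i\in[r]$, let $z_i(a_i)$ be the maximum of $0$ and the numbers $|a_{ij}|-\sigma$ over the minor positions of row $i$. Define
$$f_i(a_i)=rR\,z_i(a_i)+\begin{cases}\tfrac12g_L(x,y)&\text{if row $i$ represents the line $L$,}\\0&\text{otherwise.}\end{cases}$$
Expanding the maxima, we can write
$$f_i(a)=\max_k\big(\langle s_{ik},a\rangle+b_{ik}\big).\tag{3}$$
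There are $(rM)^{O(1)}$ terms. Their coefficients are multiples of $1/10$ of size $(rM)^{O(1)}$, and the $i$-th coordinate of $s_{ik}$ is zero.

The quantity that will appear in the expansion of the volume is
$$\Phi(A)=\sum_i f_i(a_i)+\tfrac12\operatorname{tr}(A^2).$$
Call $A$ *admissible* if its diagonal is zero and its entries lie in $[-R,R]$.

**Lemma 4.5.**

1. If $G$ is 3-colorable, there is a skew-symmetric $A$ with entries in $[-M,M]$ such that $A\mathbf 1=0$ and $f_i(a_i)\le\frac12|a_i|^2$ for every $i$.
2. Otherwise, $\Phi(A)\ge1/25$ for every admissible $A$.

**Proof.** (1) Take $\xi$ from Lemma 4.3. For $i,j\in[m]$, put
$$A[p_i,q_j]=\xi_{ij},\qquad A[p_i,o_j]=A[q_j,o_i]=\kappa\xi_{ij}^2,$$
and extend by skew-symmetry and zeros. Since the lines of $\xi$ sum to zero, each row sum of this matrix has absolute value at most $2m\kappa M^2=\sigma$. Cancel these sums by entries in column $o_0$, and fill row $o_0$ by skew-symmetry. That row also sums to zero, because the entries of a skew-symmetric matrix have total zero.

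All minor entries have absolute value at most $\sigma$, so every $z_i$ vanishes. By Lemma 4.4, $f_i(a_i)$ is either $\frac12|x|^2$ or $0$. In both cases it is at most $\frac12|a_i|^2$.

(2) For a matrix with zero diagonal,
$$\operatorname{tr}(A^2)=-|A|^2+\sum_{i<j}(a_{ij}+a_{ji})^2.$$
A minor entry of an admissible matrix satisfies $a_{ij}^2\le\sigma^2+2Rz_i(a_i)$. Since $r^2\sigma^2=1/100$, these two facts give
$$2\Phi(A)+\frac1{100}\ \ge\ \sum_L\eta_L+\sum_{i,j\in[m]}\big(A[p_i,q_j]+A[q_j,p_i]\big)^2.$$
Suppose that $\Phi(A)<1/25$. The terms on the right are nonnegative, so each is less than $0.09$. By Lemma 4.4, rounding gives a legal filling of every line.

Cell $(i,j)$ receives one integer by rounding $A[p_i,q_j]$ and another by rounding $-A[q_j,p_i]$. These integers differ by less than $0.2+0.3+0.2$, so they are equal. We have obtained a legal filling of the grid, and $G$ is 3-colorable. □

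### 4.3 Analysis: step (3)

We introduce a small parameter $t>0$ and put
$$\tau=4rMt,\qquad \epsilon=t^2/100.$$
The notation $O^*(t^k)$ stands for a quantity of norm at most $(rM)^Ct^k$ whenever $t\le(rM)^{-C}$, for some absolute constant $C$. Nothing in step (2) depends on $t$. We take $t=(rM)^{-C_0}$, where $C_0$ is an absolute integer large enough for the finitely many estimates below.

For admissible $A$ we have $\operatorname{tr}A=0$, and hence
$$-\log\det(I+tA)=\tfrac12t^2\operatorname{tr}(A^2)+O^*(t^3).\tag{4}$$

In this step $r=d$. With $Z$ from Fact 2.3 and the coefficients in (3), let $X$ consist of the points
$$x_{ik}=(1+t^2b_{ik})e_i+t\,s_{ik},\qquad (1-\tau)z\quad(z\in Z),$$
and their negatives. The points $x_{ik}$ lie near facet centers of $[-1,1]^d$ and will evaluate the functions $f_i$. The other points keep every small enclosing parallelepiped close to this cube.

**Lemma 4.6.** If $G$ is 3-colorable, then $X$ lies in a cube of side $2+O^*(t^3)$. Its volume is at most $2^d(1+\epsilon)$.

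**Proof.** Take $A$ from Lemma 4.5(1). The matrix $\exp(tA)$ is orthogonal. Its $i$-th row is $u_i=e_i+ta_i+O^*(t^2)$, and the $i$-th coordinate of this row is $1-\frac12t^2|a_i|^2+O^*(t^3)$. Hence
$$0<\langle u_i,x_{ik}\rangle=1+t^2\big(b_{ik}+\langle s_{ik},a_i\rangle-\tfrac12|a_i|^2\big)+O^*(t^3)\le1+O^*(t^3).$$
For $j\ne i$ we have $\langle u_i,x_{jk}\rangle=O^*(t)$. Finally,
$$|\langle u_i,(1-\tau)z\rangle|\le(1-\tau)\big(1+dMt+O^*(t^2)\big)\le1.\qquad\square$$

**Lemma 4.7.** If $G$ is not 3-colorable, then every parallelepiped containing $X$ has volume greater than $2^d(1+3\epsilon)$.

**Proof.** Suppose that a parallelepiped $P\supset X$ has volume at most $2^d(1+3\epsilon)$. Let the rows $u_i$ of $U$ be unit normals to its $d$ pairs of facets. Put $h(u)=\max_{x\in X}|\langle u,x\rangle|$. Since $X=-X$,
$$\frac{\prod_i h(u_i)}{|\det U|}\le\frac{\mathrm{vol}(P)}{2^d}\le1+3\epsilon.\tag{5}$$

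We first locate the normals. Let $h_Z(u)=\max_{z\in Z}|\langle u,z\rangle|$. For a unit vector $u$, let $\alpha\ge\beta$ be the two largest absolute values of its coordinates. Four-wise independence gives
$$h_Z(u)^2\ge\frac{\mathbb E\langle u,z\rangle^4}{\mathbb E\langle u,z\rangle^2}=3-2\sum_j\langle u,e_j\rangle^4\ge3-2\alpha^2\ge1+2\beta^2.\tag{6}$$
If we condition $z$ to agree in sign with $u$ in those two coordinates, the remaining coordinates still have mean zero. Therefore
$$h_Z(u)\ge\alpha+\beta.\tag{7}$$

The numbers $h_Z(u_i)$ and $1/|\det U|$ are all at least 1, and $h\ge(1-\tau)h_Z$. By (5), each of them is at most
$$(1+3\epsilon)(1-\tau)^{-d}\le1+3d\tau.$$
For $u=u_i$, inequality (6) now gives $\beta^2=O^*(t)$, so $\beta\le1/(2d)$. Then $\alpha\ge\alpha^2\ge1-d\beta^2\ge1-\beta/2$, and (7) improves the bound to $\beta\le6d\tau$.

Thus each $u_i$ is within $O^*(t)$ of some $\pm e_j$. No two rows have the same $j$, since otherwise $\det U=O^*(t)$.

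Reordering and rescaling the rows does not change the left side of (5). We may therefore replace $U$ by $I+tA$, where $A$ has zero diagonal and entries of absolute value at most $12d\tau/t\le R$. So $A$ is admissible. Now
$$\langle e_i+ta_i,\ x_{ik}\rangle=1+t^2\big(b_{ik}+\langle s_{ik},a_i\rangle\big),$$
which gives $h(e_i+ta_i)\ge1+t^2f_i(a_i)$. Taking logarithms in (5), and using (4) and Lemma 4.5(2), we get
$$3\epsilon\ge t^2\Phi(A)+O^*(t^3)\ge4\epsilon+O^*(t^3).$$
This is a contradiction. □

### 4.4 Analysis: step (4)

In this step $r=d+1$. We work in the hyperplane $E=\{\lambda\in\mathbb R^r:\sum\lambda_i=1\}$, identified with $\mathbb R^d$ by dropping a coordinate. Let $\Delta$ be the simplex with vertices $e_1,\dots,e_r$.

For $\theta\in\{1,2\}$, let $X_\theta$ consist of the vectors
$$y_{ik}=\mathbf 1-e_i-\theta\big(t\,s_{ik}+t^2b_{ik}e_i\big),\qquad w_j=(1-\tau)e_j+\frac\tau r\mathbf 1,$$
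each divided by its positive coordinate sum. We use $\theta=1$ for Theorem 4.1 and $\theta=2$ for Theorem 4.2.

For the latter we also need an outer polytope. Put $\omega=1/(1000r)$, and let $\Omega\subset E$ be defined by the $2r$ inequalities
$$\lambda_j+\frac\tau r\sum_i\lambda_i\ge0,\qquad \sum_{i\ne j}\lambda_i+2\omega t^2\lambda_j\ge0\qquad(j\in[r]).\tag{8}$$
The first $r$ of these define a copy of $\Delta$ dilated by $1+\tau$. We have $X_2\subset\Omega$. Indeed, $w_j$ is positive, while $y_{ik}$ has $i$-th coordinate $O^*(t^2)$ and all other coordinates $1+O^*(t)$.

For admissible $A$, define
$$T(A)=\{\lambda\in E:(I+tA)\lambda\ge0\}.$$
Let $\rho_i$ and $\gamma_j$ be the row and column sums of $A$. We have the exact identity
$$\langle e_i+ta_i,\ y_{ik}\rangle=t\rho_i-\theta t^2\big(\langle s_{ik},a_i\rangle+b_{ik}\big).$$
Thus, for a given $i$, all the $y_{ik}$ satisfy the $i$-th inequality of $T(A)$ if and only if
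$$\rho_i\ge\theta t\,f_i(a_i).\tag{9}$$

Let $\mu_j$ be the sum of column $j$ of $(I+tA)^{-1}$, and let $\nu_j$ be the diagonal entry of that column. From $(I+tA)^{-1}=I-tA+t^2A^2+O^*(t^3)$ we get
$$\mu_j=1-t\gamma_j+t^2\sum_i\gamma_ia_{ij}+O^*(t^3),\qquad \nu_j=1+t^2(A^2)_{jj}+O^*(t^3).\tag{10}$$
The set $T(A)$ is the simplex whose vertices are these columns divided by the $\mu_j$. Its volume relative to $\Delta$ is therefore $1/(\det(I+tA)\prod_j\mu_j)$.

Put $\Psi=t\sum_i\rho_i(1-t\gamma_i)$. Since $\sum\gamma_j=\sum\rho_i$, equations (4) and (10) yield
$$\log\frac{\mathrm{vol}\,T(A)}{\mathrm{vol}\,\Delta}=\Psi+\tfrac12t^2\operatorname{tr}(A^2)+\tfrac12t^2|\gamma|^2+O^*(t^3),\tag{11}$$
$$\sum_j(\mu_j-\nu_j)=-\Psi-t^2\operatorname{tr}(A^2)+O^*(t^3).\tag{12}$$

**Lemma 4.8.** If $G$ is 3-colorable, then

1. some simplex containing $X_1$ has volume at most $(1+\epsilon)\mathrm{vol}\,\Delta$;
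2. some simplex containing $X_2$ lies in $\Omega$.

**Proof.** Take $A$ from Lemma 4.5(1), and put $\beta_i=\frac\theta2|a_i|^2+\omega$. Let $B$ have zero diagonal and off-diagonal entries
$$B[i,j]=\frac{\beta_i+\beta_j}{r-2}-\frac{\sum_k\beta_k}{(r-1)(r-2)}.$$
It is symmetric, with row sums $\beta_i$. So $A'=A+tB$ is admissible, and its row and column sums are $\rho=\gamma=t\beta$.

We check that $X_\theta\subset T(A')$.

- Condition (9) holds, because $f_i(a_i')\le\frac12|a_i|^2+O^*(t)$.
- For $j\ne i$, we have $\langle e_i+ta_i',y_{jk}\rangle=1+O^*(t)>0$.
- For all $j$, we have $\langle e_i+ta_i',w_j\rangle\ge\tau/r-Mt+O^*(t^2)>0$.

Let $\theta=1$. Then $\Psi=t^2(\frac12|A|^2+r\omega)+O^*(t^3)$ and $\operatorname{tr}(A'^2)=-|A|^2+O^*(t)$. The right side of (11) is $t^2/1000+O^*(t^3)$, which is less than $\log(1+\epsilon)$.

Let $\theta=2$. Column $j$ of $(I+tA')^{-1}$ is $e_j+O^*(t)$, and its entries are at least $-Mt+O^*(t^2)$. Since $\tau/r=4Mt$, it satisfies the first $r$ inequalities of (8). It also satisfies those of the second kind with index different from $j$. For the remaining inequality, (10) gives
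$$\mu_j-\nu_j+2\omega t^2\nu_j=t^2\big(-\beta_j+|a_j|^2+2\omega\big)+O^*(t^3)=\omega t^2+O^*(t^3)>0.$$
Hence all vertices of $T(A')$ lie in $\Omega$. □

For the converse, we show that only the simplices $T(A)$ need to be considered.

**Lemma 4.9.** A simplex $T\subset E$ that contains all the $w_j$ and has volume at most $(1+\tau)^d\,\mathrm{vol}\,\Delta$ equals $T(A)$ for some admissible $A$.

**Proof.** Let the columns of $V$ be the vertices of $T$, and let the columns of $W$ be the $w_j$. Then $\Lambda=V^{-1}W$ is nonnegative with column sums 1, and
$$|\det\Lambda|\ge\Big(\frac{1-\tau}{1+\tau}\Big)^d\ge1-2d\tau.$$
All columns of $\Lambda$ have Euclidean norm at most 1, so by Hadamard's inequality each has norm at least $1-2d\tau$. The largest entry of a column is at least its squared norm, hence at least $1-4d\tau$. These entries lie in different rows, since otherwise $\det\Lambda=O^*(t)$.

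Let $\|\cdot\|_1$ denote the maximum absolute column sum. After reordering the vertices, $\|\Lambda-I\|_1\le8d\tau$. Also $W^{-1}-I=\frac{\tau}{1-\tau}(I-\mathbf 1\mathbf 1^T/r)$, so $\|W^{-1}-I\|_1\le3\tau$. Hence $V^{-1}=\Lambda W^{-1}$ satisfies $\|V^{-1}-I\|_1\le8r\tau$.

Now $T=\{\lambda\in E:V^{-1}\lambda\ge0\}$. Dividing each row of $V^{-1}$ by its diagonal entry gives a matrix $I+tA$ with $a_{ii}=0$ and $|a_{ij}|\le16r\tau/t=R$. □

**Lemma 4.10.** If $G$ is not 3-colorable, then

1. every simplex containing $X_1$ has volume greater than $(1+3\epsilon)\mathrm{vol}\,\Delta$;
2. no simplex containing $X_2$ lies in $\Omega$.

**Proof.** A counterexample to either claim has volume at most $(1+\tau)^d\,\mathrm{vol}\,\Delta$. By Lemma 4.9 it is $T(A)$ for an admissible $A$. Since $1-t\gamma_i>0$, condition (9) implies
$$\Psi\ge\theta t^2\sum_if_i(a_i)+O^*(t^3).$$

For $\theta=1$, equation (11) and Lemma 4.5(2) give $3\epsilon\ge t^2\Phi(A)+O^*(t^3)\ge4\epsilon+O^*(t^3)$, which is false.

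For $\theta=2$, apply the $j$-th inequality of the second kind in (8) to column $j$ of $(I+tA)^{-1}$, and sum over $j$. By (12),
$$0\le\sum_j(\mu_j-\nu_j+2\omega t^2\nu_j)\le-2t^2\Phi(A)+\frac{t^2}{500}+O^*(t^3)<0.\qquad\square$$

We can now prove the two theorems.

**Proof of Theorem 4.1.** Take $n=(rM)^{C_1}$, with $C_1$ a sufficiently large absolute integer. Then $X$ and $X_1$ are $n$-bounded, $1/n\le\epsilon$, and the sets can be constructed in time $(Nn)^{O(1)}$. By Lemma 4.3,
$$\log n=O(\log d+N/d^2).\tag{13}$$

Let $V_0=2^d$ for the first three classes, and $V_0=\mathrm{vol}\,\Delta=1/d!$ for simplices. If $G$ is 3-colorable, Lemmas 4.6 and 4.8 show that a $(1/n)$-estimate is at most $(1+\epsilon)^2V_0\le(1+3\epsilon)V_0$. Otherwise, Lemmas 4.7 and 4.10 show that it exceeds $(1+3\epsilon)V_0$. So the estimate decides 3-colorability.

For fixed $d$, an $O(n^{cd^2})$ algorithm would, by (13), decide 3-colorability in time
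$$O\Big(N^{O(1)}2^{O(N/d^2)}+2^{O(cN)}\Big).$$
The constants in the exponents are absolute. For $d\ge d_0$, with $d_0$ large and $c$ small, this contradicts Fact 2.1.

For statement (2), take $d=\lceil\sqrt{N/\log N}\,\rceil$. Then (13) gives $n\le d^K$ for an absolute $K$, and $d^{cd^2}=2^{O(cN)}$. This again contradicts Fact 2.1 when $c$ is small. □

**Proof of Theorem 4.2.** Let $F$ be the $2r\times r$ matrix of the linear forms (8). Let $Y$ have the columns $y_{ik}$ and $w_j$, with $\theta=2$. Both matrices have rank $r$, and so does $S=FY$. Since $X_2\subset\Omega$, the matrix $S$ is nonnegative. It meets the size conditions of the theorem for $n=(rM)^{C_1}$ with $C_1$ large.

Following [Vav09], we claim that $S$ has nonnegative rank $r$ exactly when some simplex lies between $X_2$ and $\Omega$. If the columns of $V$ are the vertices of such a simplex, then $S=(FV)(V^{-1}Y)$ is a nonnegative factorization.

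Conversely, let $S=PQ$ be a nonnegative factorization of inner dimension $r$. The column spaces of $P$, $S$ and $F$ coincide. Hence $P=FV$ for an invertible $V$, and $Y=VQ$. Each column $v$ of $V$ satisfies $Fv\ge0$. The first $r$ entries of $Fv$ are not all zero, and they sum to $(1+\tau)\sum_iv_i$. So $\sum_iv_i>0$. After normalization, the columns of $V$ span a simplex in $\Omega$, and this simplex contains $X_2$ because $Q\ge0$.

By Lemmas 4.8 and 4.10, $S$ has nonnegative rank $r$ if and only if $G$ is 3-colorable. The running time calculation is the same as before. □

## 5 Conclusion

Under ETH, and in every sufficiently large fixed dimension, the worst-case time for fitting the smallest box to $n$ examples is
$$n^{\Theta(d^2)}.$$
The same is true for cubes, parallelepipeds and simplices, and allowing a factor $1+1/n$ does not help. Under the same hypothesis, the exponent $O(r^2)$ for nonnegative rank is optimal up to a constant factor.

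We have not determined the coefficient of $d^2$, and the proof gives no information in small dimensions such as $d=3$. It also leaves open whether time $2^{\Omega(d^2)}$ is needed to approximate the smallest box within a fixed constant factor.
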